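\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\tod}{\stackrel{D}{\to}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newenvironment{prf}[1]{\par\medskip\noindent\textbf{Proof#1.} }{\hfill$\square$\par\medskip}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Necessary and sufficient conditions for the asymptotic normality of modified Pillai's trace statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns two modified Pillai's trace statistics for comparing two covariance matrices. Zhang, Hu and Bai proved that both are asymptotically normal under the null hypothesis when the dimension $p$ and the sample sizes $n_1,n_2$ grow proportionally and $p/(n_1+n_2)$ stays away from one. We remove these restrictions and still require only four moments. The results are the following: (1) for each statistic, a condition on $(p,n_1,n_2)$ is necessary and sufficient for asymptotic normality; (2) when both sample sizes diverge, at any rates, the first statistic is asymptotically normal throughout the range $1\le p\le n_1+n_2-3$ in which it is nontrivial; and (3) the joint limit is identified throughout this range, and at the upper end it is given by the Gaussian orthogonal ensemble. We also obtain data-driven versions of the statistics and a local power formula.
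\end{abstract}
\end{frontmatter}

\section{Introduction}
In genetics, finance and signal processing, the number of variables may be anything from a small fraction of the number of observations to almost all of it. A basic question for such data is whether two populations share a covariance matrix, that is,
\begin{equation}\label{hypo}
H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2 .
\end{equation}
Li and Chen \cite{LC} tested \eqref{hypo} through the Frobenius norm of $\Sigma_1-\Sigma_2$, and Cai et al. \cite{CLX} through its largest entry. Among invariant procedures, Bai et al. \cite{BJYZ} corrected the likelihood ratio test (LRT). Zheng \cite{Zh} proved a central limit theorem (CLT) for linear spectral statistics of $F$ matrices, and Zheng et al. \cite{ZBY15,ZBY17} allowed unknown means and unequal covariance matrices. Bai et al. \cite{BHPZ} proved the CLT for Beta matrices, where $p$ may exceed both sample sizes. Zhang et al. applied it to the LRT \cite{ZHB19} and to Pillai's traces \cite{ZHB}. These results on invariant statistics all assume proportional growth.

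For normal data the eigenvalues form a Jacobi ensemble. Dumitriu and Paquette \cite{DP} treated its linear statistics under proportional growth, and Jiang \cite{Ji} treated a very unbalanced regime. Meckes and Meckes \cite{MM} gave normal approximations for linear functionals of orthogonally invariant matrices. For nonnormal data, D\"ornemann \cite{Do} studied the LRT for many samples, each larger than $p$, and Li et al. \cite{LPZ} recently gave sharp tail conditions for the $F$ approximation of Hotelling's $T^2$. We know of no limit theorem for the two-sample Pillai statistics of nonnormal data when $p/(n_1+n_2)\to1$, and of no characterization of the range in which they are asymptotically normal.

We now define the statistics. For $l=1,2$, let $z^{(l)}_1,\dots,z^{(l)}_{n_l}\in\mathbb R^p$ be the $l$th sample, and put
\[
W_l=\sum_{j=1}^{n_l}(z_j^{(l)}-\bar z^{(l)})(z_j^{(l)}-\bar z^{(l)})',\qquad N_l=n_l-1,\qquad N=N_1+N_2,\qquad c_l=\frac{N_l}N .
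\]
Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of the Beta matrix $B=W_1(W_1+W_2)^{-1}$. With $k_l=(p-N_l)_+$, the first $k_1$ of them equal zero and the last $k_2$ equal one. Following \cite{ZHB}, we discard these and set
\[
\mathcal L=\sum_{k=k_1+1}^{p-k_2}\lambda_k,\qquad
\widetilde{\mathcal L}=\sum_{k=k_1+1}^{p-k_2}\Big[c_1\Big(\frac{\lambda_k}{c_1}-1\Big)^2+c_2\Big(\frac{1-\lambda_k}{c_2}-1\Big)^2\Big].
\]
The sums are empty for $p=N$, and $B$ does not exist for $p>N$. We study the whole remaining range $1\le p<N$.

The proofs in \cite{ZHB} evaluate the contour integrals of \cite{BHPZ}, whose CLT requires a well-conditioned pooled matrix. Our tool is instead Girko's method of perpendiculars \cite{Gi}, which was developed for log-determinants in \cite{NV14,BPZ,WHP} and applied to the LRT in \cite{Do}. A determinant depends only on the lengths of the perpendiculars, whereas Pillai's traces depend on their directions. The main work is a closed system of recursions that controls these directions uniformly in $(p,n_1,n_2)$, with no bound on the smallest eigenvalue. Two further ideas are borrowed. Decorrelating traces by alternating centered factors comes from second-order freeness \cite{MS}. Projecting the last few columns onto a delocalized subspace, where they become Gaussian, is due to Tao and Vu \cite{TV}; Nguyen and Vu \cite{NV16} used it for the normal vector of a random hyperplane.

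Section 2 states the limit theorems, and Section 3 treats size and power. The paper is theoretical and reports no numerical experiments. All proofs are in the Appendix.

\section{Asymptotically normal property and its exact range}
We use the model $z_j^{(l)}=\Sigma_l^{1/2}x_j^{(l)}+\mu^{(l)}$ with $\Sigma_l$ positive definite. Limits are taken as $N\to\infty$ along an arbitrary sequence with $n_1,n_2\ge2$ and $1\le p<N$. Write
\begin{gather*}
q=N-p,\qquad m=\min\{p,q\},\qquad a=\frac pN,\qquad b=\frac qN,\\
\kappa=(c_1c_2)^{-1/2},\qquad \gamma=\kappa(c_2-c_1),\qquad \omega_n=\frac{N_1N_2\,pq}{N^2}.
\end{gather*}
Let $\Delta_l$ be the average of $\E x^4-3$ over the $pn_l$ entries $x$ of the vectors $x_j^{(l)}$, and put
\[
\beta_l=(1-1/n_l)\Delta_l,\qquad \tau=2+b(c_2\beta_1+c_1\beta_2),\qquad \rho=\gamma\sqrt{a\tau/b}.
\]
We make two assumptions.
\begin{enumerate}[(1)]
\item The entries of the $x_j^{(l)}$ are independent real variables with mean $0$ and variance $1$. Their fourth powers are uniformly integrable over all indices and all $N$.
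\item $\liminf\tau>0$.
\end{enumerate}
Assumption (1) holds if each sample has a fixed entry law with a finite fourth moment. Assumption (2) only excludes a degenerate variance. It holds if $\Delta_1,\Delta_2$ stay away from $-2$. Since $\tau\ge2a$, it also holds under proportional growth. The matrix $W_1+W_2$ is invertible with probability tending to one (Lemma \ref{rank}), and the statistics may be defined arbitrarily when it is not.

\begin{thm}\label{th1}
Assume (1), (2) and $H_0$. Let $T_1=(\mathcal L-pl_n-\mu_n)/\nu_n$, where
\[
pl_n=pc_1-k_2,\qquad \mu_n=c_1c_2ab(\beta_2-\beta_1),\qquad \nu_n^2=c_1c_2ab\,\tau .
\]
Then $T_1\tod\mathcal N(0,1)$ if and only if $\omega_n\to\infty$.
\end{thm}
The ratio of $\omega_n$ to $m\min\{N_1,N_2\}$ lies in $[1/4,1]$. Hence no condition on $p$ is needed when both samples grow. If $m\to\infty$, one sample may even consist of two observations.

\begin{thm}\label{th2}
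Assume (1), (2) and $H_0$. Let $T_2=(\widetilde{\mathcal L}-p\tilde l_n-\tilde\mu_n)/\tilde\nu_n$, where
\[
p\tilde l_n=pa-\frac{c_1}{c_2}k_1-\frac{c_2}{c_1}k_2,\qquad
\tilde\mu_n=ab(\tau-1)+2a\gamma\kappa\mu_n,\qquad
\tilde\nu_n^2=4a^2b^2(1+\rho^2).
\]
Then $T_2\tod\mathcal N(0,1)$ if and only if
\begin{equation}\label{cond2}
\omega_n\to\infty\quad\text{and}\quad m+\frac{(n_1-n_2)^2}{N_1N_2}\cdot\frac pq\to\infty .
\end{equation}
\end{thm}

The next theorem gives the joint limit, including the nonnormal cases. Define $T_3$ by
\begin{equation}\label{T3}
T_2=\frac{T_3+\rho T_1}{\sqrt{1+\rho^2}} .
\end{equation}
Let $G_{m,\tau}$ be a symmetric $m\times m$ matrix with independent centered normal entries, of variance $\tau$ on the diagonal and $1$ above it. Thus $G_{m,2}$ is the Gaussian orthogonal ensemble.

\begin{thm}\label{th3}
Assume (1), (2), $H_0$ and $\min\{n_1,n_2\}\to\infty$. Unless $p\to\infty$, assume also that the fourth moments are constant within each sample. Then the L\'evy--Prokhorov distance between the laws of
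\[
(T_1,T_3)\quad\text{and}\quad\Big(\frac{\tr G_{m,\tau}}{\sqrt{m\tau}},\ \frac{\tr G_{m,\tau}^2-m(m-1+\tau)}{2m}\Big)
\]
tends to zero. In particular, $(T_1,T_3)\tod\mathcal N(0,I_2)$ if $m\to\infty$. If $q$ is fixed, the $q$ numbers $\kappa\sqrt N(\lambda_k-c_2)$, $k_1<k\le p-k_2$, converge jointly in distribution to the ordered eigenvalues of $G_{q,2}$.
\end{thm}
For example, if $n_1=n_2$ and $q$ is fixed, then $qT_2+q(q+1)/2\tod\chi^2_{q(q+1)/2}$.

\begin{rmk}
The assumptions of \cite{ZHB} imply (1), (2) and \eqref{cond2}. We use $N_l$ in place of $n_l$, both in $B$ and in the constants, as in the substitution principle of \cite{ZBY15}. We write $\widetilde{\mathcal L}$ as the single sum that is evaluated in the proofs of \cite{ZHB}. With these conventions, our constants agree up to $o(1)$ with those in the arXiv version of \cite{ZHB}, except for the sign of the $\Delta_2$ term in $\mu_n$. Symmetry forces the sign given here: if the samples have equal sizes and laws, then $\tr B-p/2$ has a symmetric distribution.
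\end{rmk}

\begin{rmk}
For discrete data, $B$ may have additional eigenvalues equal to $0$ or $1$. By Lemma \ref{rank}, the probability of this tends to zero when $\omega_n\to\infty$. Removing them as well therefore changes none of the limits above.
\end{rmk}

\section{Size and power}
When $q/N\to0$, the terms involving $\Delta_l$ are negligible. Otherwise they must be estimated. Like Zhang et al. \cite{ZHB19}, we use the spread of Mahalanobis distances. Put
\[
\hat\tau_l=\frac{N}{ab\,n_l}\sum_{j=1}^{n_l}\Big[(z_j^{(l)}-\bar z^{(l)})'(W_1+W_2)^{-1}(z_j^{(l)}-\bar z^{(l)})-\frac{aN_l}{n_l}\Big]^2 .
\]
Suppose that a constant $\Delta^*\ge\max\{\Delta_1,\Delta_2\}$ is known. Let $\hat\Delta_l$ be the point of $[-2,\Delta^*]$ nearest to $(\hat\tau_l-2)/b$, and let $\hat T_k$ be $T_k$ computed with $\hat\Delta_l$.

\begin{thm}\label{th4}
Assume (1), (2), $H_0$ and $\min\{n_1,n_2\}\to\infty$. Then $\hat T_k-T_k\to0$ in probability for $k=1,2,3$.
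\end{thm}
Comparing $\hat T_1$ with normal quantiles thus gives the correct asymptotic size for every sequence of dimensions $1\le p<N$. For proportional alternatives, $\omega_n$ acts as an effective sample size.

\begin{thm}\label{th5}
Assume (1), (2) and $\omega_n\to\infty$. If $\Sigma_1=(1+\theta_n)\Sigma_2$ and $\theta_n\sqrt{\omega_n/\tau}\to\vartheta\in\mathbb R$, then $T_1\tod\mathcal N(\vartheta,1)$.
\end{thm}

\section{Appendix}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random scalar, vector or matrix. The vector $\dg K$ is the diagonal of $K$, the symbol $\circ$ is the entrywise product, and $e_i$ is a coordinate vector. In Lemmas \ref{step}--\ref{second}, the constants in $\lesssim$ and $O(\cdot)$ depend only on the family of laws in (1).

Let $X$ be the $(N+2)\times p$ matrix whose rows are the $x_j^{(l)}$. Let $Q_l$ be the orthogonal projection onto the vectors that are supported on sample $l$ and sum to zero. Put $Q=Q_1+Q_2$ and $D=\kappa(Q_1-c_1Q)$. Then
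\begin{gather}
D=D'=QDQ,\qquad \tr D=0,\qquad \|D\|^2=N,\label{D1}\\
D^2=Q+\gamma D.\label{D2}
\end{gather}
Set $\varepsilon=\kappa/\sqrt N$, so that $\varepsilon^2=1/N_1+1/N_2=(\gamma^2+4)/N\le2$.

Label the columns of $X$ as $X_N,X_{N-1},\dots,X_{q+1}$, and let $\Delta_{ir}=\E X_{ir}^4-3$. Let $\E_r$ denote conditional expectation given $\mathcal F_r=\sigma(X_j:j>r)$. Define projections $P_r$ of rank $r$ by
\[
P_N=Q,\qquad u_r=P_rX_r/|P_rX_r|,\qquad P_{r-1}=P_r-u_ru_r' .
\]
If $P_rX_r=0$, let $u_r$ be an $\mathcal F_r$-measurable unit vector in the range of $P_r$. With $b_r=r/N$ and $a_r=1-b_r$, put
\begin{gather*}
\Pi_r=P_r-b_rQ,\qquad M_r=P_rDP_r,\qquad \sigma_r=u_r'M_ru_r,\\
t_r=\tr M_r=\tr(D\Pi_r),\qquad s_r=\|M_r\|^2,\qquad y_r=\tr(D\Pi_rD\Pi_r).
\end{gather*}

Let $\Omega$ be the event that no $P_rX_r$ vanishes. On $\Omega$,
\[
H:=QX(X'QX)^{-1}X'Q=Q-P_q=aQ-\Pi_q .
\]
Under $H_0$, the $\lambda_k$ are the eigenvalues of $HQ_1H$ on the range of $H$. Each summand of $\widetilde{\mathcal L}$ equals $\kappa^2(\lambda_k-c_1)^2$. Hence, on $\Omega$,
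\begin{gather}
\mathcal L-pl_n=-t_q/\kappa,\qquad \widetilde{\mathcal L}-p\tilde l_n=\|HDH\|^2-Na^2=y_q-2a\gamma t_q,\label{red0}\\
T_1=-\frac{t_q+\kappa\mu_n}{\sqrt{ab\tau}},\qquad T_3=\frac{y_q-ab(\tau-1)}{2ab}.\label{red}
\end{gather}

Call a matrix $K$ \emph{admissible} at step $r$ if it is symmetric, $\mathcal F_r$-measurable and equal to $P_rKP_r$. For such $K$, put
\[
K^\circ=K-\frac{\tr K}{r}P_r,\qquad \zeta_r(K)=u_r'Ku_r-\frac{\tr K}r=u_r'K^\circ u_r .
\]
Within a single step we omit the index $r$ from random quantities.

\begin{lem}\label{step}
There are a constant $c>0$ and a bounded function $\eta$, decreasing to $0$ at infinity, such that for admissible $K,L$:
\begin{enumerate}[(i)]
\item $\Prob(|P_rX_r|^2<r/8\mid\mathcal F_r)\le2e^{-cr}$;
\item $\E_r\zeta(K)^2\lesssim\|K\|^2r^{-2}$ and $|\E_r\zeta(K)|\lesssim\|K\|r^{-3/2}$;
\item $\E_r[r^2\zeta(K)^2;\ r^2\zeta(K)^2>h\|K\|^2]\le\eta(h)\|K\|^2$ for $h>0$;
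\item if $\tr K=\tr L=0$, then
\begin{align*}
r^2\E_r\zeta(K)\zeta(L)&=2\tr KL+\sum_i\Delta_{ir}K_{ii}L_{ii}+O(\eta(r)\|K\|\|L\|),\\
r^2\E_r\zeta(K)&=-\sum_i\Delta_{ir}K_{ii}P_{ii}+O(\eta(r)\sqrt r\,\|K\|).
\end{align*}
\end{enumerate}
\end{lem}
\begin{prf}{}
Condition on $\mathcal F_r$, and write $x=X_r$ and $S=|Px|^2$. Let $x^*$ be a conditionally independent copy of $x$ given all the variables $x_i1\{|x_i|>h_0\}$. For a large constant $h_0$, the entries of $x-x^*$ are independent, centered, bounded by $2h_0$, and of variance at least $1$. The Hanson--Wright inequality \cite{RV} shows that $|P(x-x^*)|^2$ deviates from its mean by more than $r/2$ with probability at most $2e^{-2cr}$. This mean is at least $r$. By Jensen's inequality,
\[
\Prob(S<r/8)^2\le\Prob(|P(x-x^*)|^2<r/2),
\]
and (i) follows.

For the other claims we may assume that $\tr K=0$ and $\|K\|=1$. Let $Y=x'Kx$. Its off-diagonal part is bounded in $L^4$, by two applications of Burkholder's inequality. Its diagonal part is $\sum_iK_{ii}(x_i^2-1)$. Truncating and centering $x_i^2$ splits this into a term bounded in $L^4$ and a term of arbitrarily small $L^2$ norm. So $Y^2$ is uniformly integrable over all $K$, $r$ and $N$.

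We have $Y=S\zeta(K)$ and $|\zeta(K)|\le1$. Thus $r|\zeta(K)|\le8|Y|+r1\{S<r/8\}$, which gives (iii) and the first part of (ii). Similarly,
\[
|r\zeta(K)-Y|\le|Y|\,|r/S-1|\,1\{S\ge r/8\}+r1\{S<r/8\}.
\]
The factor multiplying $|Y|$ is at most $7$. It tends to zero in probability as $r\to\infty$, because $\E S=r$ and $\operatorname{Var}S\lesssim r$. Hence $\|r\zeta(K)-Y\|_2\le\eta(r)$ for a suitable $\eta$. The identity
\[
\operatorname{Cov}(x'Kx,x'Lx)=2\tr KL+\sum_i\Delta_{ir}K_{ii}L_{ii}
\]
now gives the first formula in (iv). Finally, $r\zeta(K)=Y-\zeta(K)(S-r)$, so
\[
r^2\E\zeta(K)=-\E[Y(S-r)]-\E[(r\zeta(K)-Y)(S-r)].
\]
This proves the second formula. It also completes (ii), since $\sum_iP_{ii}^2\le r$.
\end{prf}

We say that an $\mathcal F_{j-1}$-measurable scalar or vector $\xi_j$ has \emph{size} $h_j$ if $h_j\ge0$ is $\mathcal F_j$-measurable and
\[
\E_j|\xi_j|^2\lesssim h_j^2j^{-2},\qquad |\E_j\xi_j|\lesssim h_jj^{-3/2}.
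\]
Thus $\zeta(K)$ has size $\|K\|$. Apply Lemma \ref{step}(ii) to the symmetric part of $Pe_ie_i'K$ and to $Ke_ie_i'K$, and sum the squares over $i$. This shows that
\begin{equation}\label{had}
\begin{gathered}
u\circ Ku-\dg K/r\ \text{ has size }\|K\|,\qquad \E_r|u\circ Ku|^2\lesssim\|K\|^2r^{-2},\\
Ku\circ Ku-\dg(K^2)/r\ \text{ has size }\|K^2\|.
\end{gathered}
\end{equation}

We shall use two elementary facts repeatedly. First,
\begin{equation}\label{sum}
\sum_{j=r+1}^N(r/j)^\alpha\lesssim\min\{r,N-r\}\le2ra_r\qquad(\alpha\ge5/4).
\end{equation}
Second, for fixed integers $k,l\ge0$, the recursion $f_{j-1}=(1-1/j)^k(1-2/j)^lf_j+\xi_j$ has the solution
\begin{equation}\label{solve}
f_r=v_{N+1}f_N+\sum_{j=r+1}^Nv_j\xi_j,\qquad v_j=(r/j)^{k+2l}\{1+O(1/r)\},
\end{equation}
because the products of the coefficients telescope. We call $k+2l$ the \emph{order} of the recursion.

\begin{lem}\label{acc}
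Fix $r$. For $r<j\le N$, let the scalar $\xi_j$ have size $h_j$ and let $v_j$ be nonrandom. Suppose that $|v_j|h_j\le\Gamma Y_j$, where $\Gamma,Y_j\ge0$ are random and $\|Y_j\|_2\le A(j/r)^{1/4}$. Then
\[
\E\Big|\sum_{j>r}v_j\xi_j\Big|\lesssim\|\Gamma\|_2\,A\sqrt{a_r/r}.
\]
If $\Gamma=1$, the bound holds for the $L^2$ norm, and the $\xi_j$ may be vectors.
\end{lem}
\begin{prf}{}
The sum $\sum v_j\E_j\xi_j$ is $O(\Gamma\sum Y_jj^{-3/2})$. The remainder is a martingale with predictable variation $O(\Gamma^2\sum Y_j^2j^{-2})$. The $L^1$ norm of a martingale started at zero is at most a constant times the expected square root of its predictable variation \cite{BG}. Now apply the Cauchy--Schwarz inequality and \eqref{sum}. If $\Gamma=1$, use the orthogonality of martingale differences instead.
\end{prf}

\begin{lem}\label{first}
For any nonrandom $D$ satisfying \eqref{D1} and for $q\le r\le N$,
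\begin{gather*}
\|(P_r)_{ii}-b_rQ_{ii}\|_2\lesssim b_rQ_{ii}/\sqrt r,\qquad \|t_r\|_2\lesssim\sqrt{a_rb_r},\qquad \|s_r+t_r^2\|_2\lesssim rb_r,\\
\|s_r-rb_r\|_2\lesssim\sqrt r\,b_r,\qquad \E|\dg(M_r-b_r^2D)|\lesssim\sqrt{b_r}.
\end{gather*}
Moreover, $\|\sigma_r\|_2\lesssim N^{-1/2}$ for $r>q$.
\end{lem}
\begin{prf}{}
Suppose that $f_{j-1}=(1-k/j)f_j+\xi_j$, where $k\in\{1,2\}$, $f_N$ is nonrandom and $\xi_j$ has size $|f_j|$. Then $\E_jf_{j-1}^2\le\{1-2k/j+O(j^{-3/2})\}f_j^2$, so $\|f_j\|_2\lesssim b_j^k|f_N|$. By \eqref{solve} and Lemma \ref{acc},
\begin{equation}\label{self}
\|f_r-b_r^kf_N\|_2\lesssim b_r^k|f_N|/\sqrt r .
\end{equation}
Since $(P_{r-1})_{ii}=(1-1/r)P_{ii}-\zeta(Pe_ie_i'P)$, the first claim follows.

From $M_{r-1}=P_{r-1}MP_{r-1}$ we obtain
\begin{equation}\label{ts}
t_{r-1}=(1-1/r)t-\zeta(M),\qquad s_{r-1}=(1-2/r)s-2\zeta(M^2)+\sigma^2 .
\end{equation}
As $\sigma=t/r+\zeta(M)$, the quantity $g=s+t^2$ satisfies
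\[
g_{r-1}=(1-2/r)g-2\zeta(M^2)-2t\zeta(M)+2\sigma^2 .
\]
We have $\E_r\sigma^2\lesssim g/r^2$. Also $\sigma^2\le|Mu|^2=s/r+\zeta(M^2)$ and $\|M^2\|\le s$, so $\E_r\sigma^4\lesssim g^2/r^2$. The last three terms therefore have size $g$. Since $g_N=N$, \eqref{self} gives $\|g_r-rb_r\|_2\lesssim\sqrt r\,b_r$. This yields the bounds for $g_r$ and $\sigma_r$, and also $\|M_r\|_2\lesssim r/\sqrt N$.

The bound for $t_r$ follows from \eqref{ts}, $t_N=0$ and Lemma \ref{acc} with $A\lesssim r/\sqrt N$. The inequality $t^4\le t^2g$ implies $t^4\le2rb_rt^2+(g-rb_r)^2$. Hence $\|t_r^2\|_2\lesssim\sqrt r\,b_r$, which gives the bound for $s_r$.

Finally,
\[
\dg M_{r-1}=(1-2/r)\dg M-2(u\circ Mu-\dg M/r)+\sigma\,u\circ u .
\]
The middle term has size $\|M\|$, and the last has expected norm $O((Nr)^{-1/2})$, both by \eqref{had}. By Lemma \ref{acc} and \eqref{sum}, each contributes $O(\sqrt{b_r})$ to \eqref{solve}. The initial term is $b_r^2\dg D+O(b_r/\sqrt N)$.
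\end{prf}

For the second statistic we also use \eqref{D2}. Put
\begin{gather*}
C_r=P_rD\Pi_rDP_r=M_r^2-b_r(P_r+\gamma M_r),\\
\Theta_r=\|M_r^2\|+b_r\sqrt r+b_r\kappa\|M_r\|,\qquad \delta_r=r^{-1/2}+\varepsilon .
\end{gather*}
Then $\|C_r\|\le\Theta_r$. Since $\kappa\sqrt{b_r}=\varepsilon\sqrt r$, Lemma \ref{first} gives
\begin{equation}\label{trC}
\tr C_r=y_r+b_r\gamma t_r=s_r-rb_r-b_r\gamma t_r,\qquad \|\tr C_r\|_2\lesssim\sqrt r\,b_r .
\end{equation}

\begin{lem}\label{second}
For $q\le r\le N$, we have $\|\Theta_r\|_2\lesssim\delta_rrb_r$ and
\begin{gather*}
\E\big|\|C_r\|^2-ra_rb_r^2\big|\lesssim\delta_rra_rb_r^2,\qquad \E|\tr C_rM_r|\lesssim\delta_rr\sqrt{a_rb_r^3},\\
\E|\dg C_r|\lesssim\delta_rb_r\sqrt{ra_r},\qquad \E|y_r|\lesssim a_rb_r .
\end{gather*}
\end{lem}
\begin{prf}{}
Note that $C_N=0$, $y_N=0$ and $\Pi_{r-1}=\Pi-uu'+Q/N$. By \eqref{D2}, $PD^2P/N=(M^2-C)/r$. With $\theta=1-1/r$, it follows that
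\begin{equation}\label{Crec}
C_{r-1}=P_{r-1}KP_{r-1},\qquad K=\theta C-Z,\qquad Z=Muu'M-M^2/r .
\end{equation}

\emph{One-step bounds.} Let $d_r=\|\Theta_r\|_2/(rb_r)$ and $\phi_r=\|C_r\|_2$. Lemma \ref{first} and $\|M^2\|\le s$ give $r^{-1/2}\le d_r\lesssim1$. We claim that
\begin{equation}\label{Z}
\big\|\,\|Z\|-b_r\big\|_2+\|Zu\|_2+\|u'Ku\|_2\lesssim b_rd_r,\qquad \|Cu\|_2\lesssim\phi_r/\sqrt r .
\end{equation}
Indeed, $\|Z\|$ differs from $|Mu|^2=s/r+\zeta(M^2)$ by at most $\Theta/r$. This gives the first bound. Next, $Zu=\sigma Mu-M^2u/r$ and $|M^2u|\le\Theta$. Distinguishing whether $|Mu|^2\le2s/r$, and using $\sigma^2\le|Mu|^2$ if not, we get
\[
\sigma^2|Mu|^2\le2\sigma^2s/r+4\zeta(M^2)^2 .
\]
The right side has mean $O(\E g^2/r^3+\E\Theta^2/r^2)=O(b_r^2d_r^2)$. This gives the second bound. The third follows from $u'Cu=\tr C/r+\zeta(C)$ and \eqref{trC}. The last follows from $|Cu|^2=\|C\|^2/r+\zeta(C^2)$.

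\emph{The norm of $C_r$.} We have $\|C_{r-1}\|^2=\|K\|^2-2|Ku|^2+(u'Ku)^2$ and $\tr CZ=\zeta(MCM)$. Hence
\begin{equation}\label{norm}
\|C_{r-1}\|^2=\theta^2(1-2/r)\|C\|^2+b_r^2-2\zeta(\theta MCM+\theta^2C^2)+R_r,
\end{equation}
where $R_r=\|Z\|^2-b_r^2+4\theta u'CZu-2|Zu|^2+(u'Ku)^2$. The $\zeta$ term has size $\Theta\|C\|$, and \eqref{Z} gives
\[
\E|R_r|\lesssim d_r(b_r^2+b_r\phi_r/\sqrt r).
\]
Take expectations in \eqref{norm}, and bound the terms that are $O(b_r\phi_r/\sqrt r)$ by $\phi_r^2/(2r)+O(b_r^2)$. Then
\[
\phi_{r-1}^2\le\Big(1-\frac7{2r}+\frac5{r^2}\Big)\phi_r^2+O(b_r^2),
\qquad\text{so}\qquad
\phi_r^2\lesssim\sum_{j>r}(r/j)^{7/2}b_j^2\lesssim ra_rb_r^2 .
\]
Since $\Theta\le\|C\|+2b_r\sqrt r+2b_r\kappa\|M\|$, this improves the bound on $d_r$ to $d_r\lesssim\delta_r$. Consequently $\E|R_r|\lesssim\delta_rb_r^2$.

Compression does not increase Schatten norms, so $\Theta_j$ is nondecreasing in $j$. Let $\Gamma=\max_{r\le j\le N}(r/j)^{9/4}\Theta_j$. Splitting the range of $j$ into dyadic blocks gives
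\[
\|\Gamma\|_2\lesssim\sum_{k\ge0}2^{-9k/4}\|\Theta_{\min\{2^kr,N\}}\|_2\lesssim\delta_rrb_r .
\]
Now solve \eqref{norm}, which has order $4$. Since $\sum_{j>r}1/\{j(j-1)\}=a_r/r$, the terms $b_j^2$ contribute $ra_rb_r^2\{1+O(1/r)\}$. The terms $R_j$ contribute $O(\delta_rra_rb_r^2)$ in $L^1$, by \eqref{sum}. So do the $\zeta$ terms, by Lemma \ref{acc} with $Y_j$ a constant multiple of $(r/j)^{7/4}\|C_j\|$ and $A\lesssim b_r\sqrt{ra_r}$.

\emph{The mixed trace.} The matrices $C$ and $M$ commute, and \eqref{Crec} gives
\[
\tr C_{r-1}M_{r-1}=\theta(1-2/r)\tr CM-\zeta(M^3+2\theta CM)+2u'MZu+\sigma\,u'Ku .
\]
This recursion has order $3$. We have $|\sigma|\le|Mu|$ and $\|Mu\|_2\lesssim\sqrt{b_r}$, so the last two terms are $O(\delta_rb_r^{3/2})$ in $L^1$. Their total contribution is $O(\delta_rra_rb_r^{3/2})$. The $\zeta$ term has size $\Theta\|M\|$. Lemma \ref{acc}, with $Y_j$ a multiple of $(r/j)^{3/4}\|M_j\|$ and $A\lesssim\sqrt{rb_r}$, completes the bound.

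\emph{The diagonal.} Again by \eqref{Crec},
\[
\dg C_{r-1}=\theta(1-2/r)\dg C-\{\dg Z+2\theta(u\circ Cu-\dg C/r)\}+2u\circ Zu+(u'Ku)\,u\circ u .
\]
The term in braces has size $\Theta$ by \eqref{had}. Lemma \ref{acc} applies to it with $\Gamma=1$ and $A\lesssim\delta_rrb_r$. We have $u\circ Zu=\sigma\,u\circ Mu-u\circ M^2u/r$. By \eqref{had} and \eqref{Z}, the last two terms therefore have expected norm $O(1/N+\delta_rb_r/\sqrt r)=O(\delta_rb_r/\sqrt r)$. They contribute $O(\delta_rb_r\sqrt r\,a_r)$.

\emph{The trace $y_r$.} Expanding $y_{r-1}$ and using \eqref{D2} and \eqref{trC}, we find
\begin{equation}\label{yrec}
y_{r-1}=(1-2/r)y_r-2\zeta(C)+\sigma^2-(1+2\gamma\sigma)/N .
\end{equation}
Apply Lemma \ref{acc} to $\zeta(C)$ with $\Gamma=1$ and $A\lesssim b_r\sqrt{ra_r}$. The remaining terms are $O(1/N)$ in $L^1$, and \eqref{sum} finishes the proof.
\end{prf}

\begin{lem}\label{rank}
$\Prob(\Omega)\to1$. If $\omega_n\to\infty$, then also $\operatorname{rank}W_l=\min\{p,N_l\}$ with probability tending to one.
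\end{lem}
\begin{prf}{}
For fixed $r$, Lemma \ref{first} gives
\begin{equation}\label{deloc}
\E\sum_i(P_r)_{ii}^2\lesssim r^2/N\to0 .
\end{equation}
An $\mathcal F_r$-measurable unit vector $v$ in the range of $P_r$ satisfies $v_i^2\le(P_r)_{ii}$. By Lindeberg's theorem, $v'X_r\tod\mathcal N(0,1)$, so $\Prob(P_rX_r=0)\to0$. These probabilities are at most $2e^{-cr}$. Their sum over $r$ thus tends to zero by dominated convergence.

If $N_l\to\infty$, the same argument, started from $Q_l$ and run for $\min\{p,N_l\}$ steps, gives the rank of $W_l$. If $N_l$ is fixed and $\omega_n\to\infty$, then $p\to\infty$ and $Q_lXX'Q_l/p-Q_l\to0$ in probability. Passing to subsequences reduces the claim to these two cases.
\end{prf}

From now on we use \eqref{red0} and \eqref{red} without further mention of $\Omega$. Lemmas \ref{first} and \ref{second} show that $T_1$ and $T_3$ are always tight.

\begin{lem}\label{fixed}
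Suppose that $\varepsilon\to0$.
\begin{enumerate}[(i)]
\item If $q$ is fixed, the ordered eigenvalues of $\sqrt NM_q$ on the range of $P_q$ converge in distribution to those of $G_{q,2}$.
\item If $p$ is fixed, every subsequence has a further subsequence along which the eigenvalues of $\sqrt NHDH$ on the range of $H$ converge in distribution to those of a symmetric matrix with independent centered normal entries. The off-diagonal variances are $1$, and the diagonal variances have average $\lim\tau$. The latter are all equal if the fourth moments are constant within each sample.
\end{enumerate}
\end{lem}
\begin{prf}{}
(i) The eigenvalues are tight by Lemma \ref{first}. Let $\Lambda$ be a subsequential limit. Fix $r>q$, let the columns of $V$ be an $\mathcal F_r$-measurable orthonormal basis of the range of $P_r$, and put
\[
A=\sqrt N\,V'DV,\qquad Y=V'(X_r,\dots,X_{q+1}).
\]
By \eqref{deloc} and Lindeberg's theorem, the conditional law of $Y$ given $\mathcal F_r$ converges in probability to that of a standard Gaussian matrix. Along a further subsequence, $(A,Y)$ therefore converges to an independent pair $(A_r,Y_\infty)$. When $Y$ has full rank, the range of $P_q$ is $V\ker Y'$, and the eigenvalues in question are continuous functions of $(A,Y)$. Since $\ker Y_\infty'$ is uniformly distributed, $\Lambda$ has the law of the spectrum of
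\begin{equation}\label{haar}
(F'F)^{-1/2}F'A_rF(F'F)^{-1/2},
\end{equation}
where $F$ is an $r\times q$ standard Gaussian matrix independent of $A_r$. This holds for every $r>q$.

Lemmas \ref{first} and \ref{second} and Fatou's lemma give
\[
\E(\tr A_r)^2\lesssim r,\qquad \E(\tr A_r^2-r^2)^2\lesssim r^3,\qquad \E\tr A_r^4\lesssim r^3 .
\]
As $r\to\infty$, the eigenvalues $\ell_i$ of $A_r/r$ thus satisfy $\sum\ell_i\to0$, $\sum\ell_i^2\to1$ and $\sum\ell_i^4\to0$ in probability. Given $A_r$, the matrix $F'A_rF/r$ is distributed as $\sum\ell_if_if_i'$, with independent $f_i\sim\mathcal N(0,I_q)$. It converges to $G_{q,2}$ by Lyapunov's theorem. So does \eqref{haar}, because $F'F/r\to I_q$.

(ii) Here $X'QX/N\to I_p$ in probability, and
\[
\frac{X'DX}{\sqrt N}=\sqrt{\frac{c_2}{N_1}}\sum_j(x_j^{(1)}x_j^{(1)\prime}-I_p)-\sqrt{\frac{c_1}{N_2}}\sum_j(x_j^{(2)}x_j^{(2)\prime}-I_p)+o_P(1).
\]
The entries of the main term on and above the diagonal are uncorrelated. Lindeberg's theorem applies by assumption (1) and gives the stated variances.
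\end{prf}

We now prove the theorems. We pass to subsequences freely, so bounded nonrandom quantities may be assumed to converge. We use the martingale CLT in the following form \cite[Corollary 3.1]{HH}: if a martingale difference array satisfies Lindeberg's condition and its predictable variation converges in probability to a constant, then its sum is asymptotically centered normal with that variance.

\begin{prf}{ of Theorem \ref{th1}}
Suppose first that $m\to\infty$. For later use, we allow any $D$ satisfying \eqref{D1}. Sums over $r$ run over $q<r\le N$, and all error terms are uniform in $r$. Put
\[
w_r=\frac{q}{ar(r-1)},\qquad \psi_r=\frac1N\sum_i\Delta_{ir}D_{ii}^2,\qquad \varphi_r=\frac1N\sum_i\Delta_{ir}D_{ii}Q_{ii}.
\]
The numbers $\psi_r,\varphi_r$ are bounded. Let $\bar\psi,\bar\varphi$ be their averages over the $p$ values of $r$. Then
\begin{equation}\label{w}
\sum w_r=1,\qquad \max w_r\le\frac2m,\qquad \sum\sqrt{w_r/r}\lesssim1,\qquad \sum w_rb_r^2\psi_r=b\bar\psi+o(1).
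\end{equation}
Let $\bar M_r=\sqrt NM_r^\circ/r$ and $U_r=r\zeta_r(\bar M_r)$. Solving \eqref{ts} gives
\[
-\frac{t_q}{\sqrt{ab}}=\sum\alpha_rU_r,\qquad \alpha_r=\Big(\frac{rw_r}{r-1}\Big)^{1/2}.
\]
By Lemma \ref{first}, we have in $L^1$
\begin{equation}\label{Mbar}
\|\bar M_r\|^2\to1,\qquad |\dg(\bar M_r-b_rD/\sqrt N)|\to0,\qquad |\dg(P_r-b_rQ)|/\sqrt r\to0 .
\end{equation}

\emph{Mean part.} Insert \eqref{Mbar} in Lemma \ref{step}(iv). The error in $\sqrt r\,\E_rU_r$ tends to zero in probability and is $O(1+\|\bar M_r\|)$. By the first limit in \eqref{Mbar}, it tends to zero in $L^2$. Thus, with errors in $L^2$,
\[
\E_rU_r=-rN^{-3/2}\varphi_r+o(r^{-1/2}),\qquad \sum\alpha_r\E_rU_r=-\sqrt{ab}\,\bar\varphi+o(1).
\]

\emph{Variance part.} In the same way, with errors in $L^1$,
\begin{equation}\label{U2}
\E_rU_r^2=2+b_r^2\psi_r+o(1),\qquad \sum\alpha_r^2\E_r(U_r-\E_rU_r)^2=2+b\bar\psi+o(1).
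\end{equation}
Lemma \ref{step}(ii) and (iii), applied according to whether $\|\bar M_r\|^2>2$, give
\begin{equation}\label{UI}
\lim_{h\to\infty}\limsup_{N\to\infty}\max_r\E[U_r^2;\ U_r^2>h]=0 .
\end{equation}
Together with \eqref{w}, this implies Lindeberg's condition. Hence
\begin{equation}\label{clt}
-\frac{t_q}{\sqrt{ab}}+\sqrt{ab}\,\bar\varphi\ \tod\ \mathcal N\big(0,\lim(2+b\bar\psi)\big),
\end{equation}
and the second moments converge as well. For $D=\kappa(Q_1-c_1Q)$ we have $\bar\psi=c_2\beta_1+c_1\beta_2$ and $\bar\varphi=(\beta_1-\beta_2)/\kappa$. So \eqref{clt} says that $T_1\tod\mathcal N(0,1)$.

\emph{Bounded $m$.} If $\omega_n\to\infty$ and $m$ is fixed, then $\varepsilon\to0$, $Nab\to m$ and $\mu_n/\nu_n\to0$. Since $t_q=\tr M_q=-\tr HDH$, Lemma \ref{fixed} gives $T_1\tod\mathcal N(0,1)$. This completes the proof of sufficiency.

\emph{Necessity.} Put $\xi=\tr B-pc_1$. The traces of $Q_1H$, $Q_2H$, $Q_1P_q$ and $Q_2P_q$ are nonnegative. They equal $pc_1+\xi$, $pc_2-\xi$, $qc_1-\xi$ and $qc_2+\xi$. For a nonrandom choice of sign, it follows that
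\[
\pm\xi/\nu_n\le m\min\{c_1,c_2\}/\nu_n\le4\sqrt{\omega_n/\tau}.
\]
Also, $\mu_n/\nu_n$ is bounded. If $\omega_n\not\to\infty$, then along a subsequence $T_1$ lies in a fixed half-line with probability tending to one. This excludes a normal limit.
\end{prf}

\begin{prf}{ of Theorem \ref{th2}}
We first show that
\begin{equation}\label{joint}
(T_1,T_3)\tod\mathcal N(0,I_2)\qquad\text{if }m\to\infty\text{ and }\varepsilon\to0 .
\end{equation}
Let $\bar C_r=C_r^\circ/(b_r\sqrt{ra})$ and $V_r=r\zeta_r(\bar C_r)$. Solving \eqref{yrec} gives
\begin{equation}\label{ysum}
\frac{y_q}{2ab}=-\sum\tilde\alpha_rV_r+\frac12\sum w_r\{1+O(1/q)\}(N\sigma_r^2-1-2\gamma\sigma_r),
\end{equation}
where $\tilde\alpha_r=\sqrt{w_rq/r}\,\{1+O(1/q)\}$. Note that $a_r\le a$, $ra\ge m/2$ and $\delta_r\to0$. By Lemma \ref{second} and \eqref{trC}, we have in $L^1$
\begin{equation}\label{Cbar}
\|\bar C_r\|^2-a_r/a\to0,\qquad \tr\bar C_r\bar M_r\to0,\qquad |\dg\bar C_r|\to0 .
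\end{equation}

\emph{Mean part.} We have $\E|\gamma\sigma_r|\lesssim\varepsilon$ and $\|\sqrt N\sigma_r-U_r\|_2=\sqrt N\|t_r\|_2/r\lesssim r^{-1/2}$. Next, $\sum w_r(U_r^2-\E_rU_r^2)\to0$ in $L^1$. To see this, truncate $U_r^2$ at level $h$. The truncated martingale has variance at most $h^2\max w_r$, and \eqref{UI} controls the rest. By \eqref{w} and \eqref{U2}, the second term of \eqref{ysum} is therefore $(\tau-1)/2+o_P(1)$. By Lemma \ref{step}(iv) and \eqref{Cbar}, $\E_rV_r=o(r^{-1/2})$ in $L^2$. Hence $\sum\tilde\alpha_r\E_rV_r\to0$.

\emph{Variance part.} The same lemma gives $\E_rV_r^2=2a_r/a+o(1)$ and $\E_rU_rV_r=o(1)$ in $L^1$. The predictable covariation of the two martingales thus tends to zero. Up to $o_P(1)$, the predictable variation of the second one is
\[
\frac{2q^2}{a^2}\sum\frac{a_r}{r^3}=\frac{2q^2}{a^2}\int_q^N\frac{1-x/N}{x^3}\,\mathrm dx+O\Big(\frac1{aq}\Big)=1+O(1/m).
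\]
The bound \eqref{UI} holds for $V_r$ by the same argument as for $U_r$. The martingale CLT and the Cram\'er--Wold device now give \eqref{joint}.

\emph{Sufficiency.} The second condition in \eqref{cond2} is equivalent to $m+\rho^2\to\infty$. If $|\rho|\to\infty$, then \eqref{T3} and tightness give
\begin{equation}\label{dom}
T_2=\operatorname{sign}(\rho)T_1+o_P(1),
\end{equation}
and Theorem \ref{th1} applies. If $\rho$ is bounded, then $m\to\infty$ and $\varepsilon^2\le\rho^2/(p\tau)+4/N\to0$. In this case \eqref{joint} applies.

\emph{Necessity.} Suppose that $m$ and $\rho$ are bounded along a subsequence. Then $\tilde\mu_n/\tilde\nu_n$ is bounded there, and $\tilde\nu_n\ge1/N$. By \eqref{red0} and \eqref{trC},
\[
\widetilde{\mathcal L}-p\tilde l_n=\|HDH\|^2-p^2/N=\|M_q-\gamma P_q\|^2-q\gamma^2-q^2/N .
\]
If $p$ is bounded, the first expression bounds $T_2$ from below. If $q$ is bounded, the second does so, because $N\gamma^2=\rho^2q/(a\tau)$ is bounded. A normal limit therefore requires $m+\rho^2\to\infty$. Suppose this holds but $\omega_n$ is bounded along a subsequence. There $m$ is bounded, so $|\rho|\to\infty$. Now \eqref{dom} and Theorem \ref{th1} exclude a normal limit.
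\end{prf}

\begin{prf}{ of Theorem \ref{th3}}
If $m\to\infty$, both pairs converge to $\mathcal N(0,I_2)$, by \eqref{joint} and the classical CLT. If $m$ is fixed, then $Nab\to m$, $\mu_n/\nu_n\to0$ and $\gamma t_q=O_P(\varepsilon)$. By \eqref{red0} and \eqref{trC},
\[
Ny_q=N\|HDH\|^2-p^2+2p\gamma t_q=N\|M_q\|^2-q^2-2q\gamma t_q .
\]
The first assertion now follows from \eqref{red}, Lemma \ref{fixed}, and the fact that $G_{q,2}$ and $-G_{q,2}$ have the same law.

For fixed $q$, let $\ell_1,\dots,\ell_q$ be the eigenvalues of $P_qQ_1P_q$ on the range of $P_q$. Those of $M_q$ are $\kappa(\ell_i-c_1)$. Hence $\ell_i-c_1=O_P(c_1c_2\varepsilon)$, and all $\ell_i$ lie in $(0,1)$ with probability tending to one. They are then eigenvalues of $Q_1P_qQ_1=Q_1-Q_1HQ_1$. So the numbers $1-\ell_i$ are the $q$ retained eigenvalues of $B$, and Lemma \ref{fixed}(i) gives the last assertion.
\end{prf}

\begin{prf}{ of Theorem \ref{th4}}
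We claim that $b(\hat\Delta_l-\Delta_l)\to0$ in probability. This is immediate for fixed $q$, since $b\to0$. For fixed $p$, the law of large numbers gives
\[
\hat\tau_l=\frac1{pn_l}\sum_j(|x_j^{(l)}|^2-p)^2+o_P(1)=2+\Delta_l+o_P(1).
\]

Now let $m\to\infty$. Then $\hat\tau_l$ is the average of $Y_i^2$ over the rows of sample $l$, where $Y_i=\sqrt{N/(ab)}\,(\Pi_q)_{ii}$. Take any sequences of indices $i\ne j$ and fixed numbers with $h_1^2+h_2^2=1$. Put
\[
F=h_1e_ie_i'+h_2e_je_j',\qquad F_0=QFQ-\frac{\tr QF}{N}Q .
\]
Then $\|F_0-F\|\to0$. Apply \eqref{clt} with $D=\sqrt NF_0/\|F_0\|$. For this choice,
\[
\frac{t_q}{\sqrt{ab}}=\frac{h_1Y_i+h_2Y_j}{\|F_0\|},\qquad \bar\varphi\to0,\qquad \bar\psi=h_1^2\bar\Delta_i+h_2^2\bar\Delta_j+o(1),
\]
where $\bar\Delta_i=p^{-1}\sum_r\Delta_{ir}$. Uniformly in $i\ne j$, the variables $Y_i$ and $Y_j$ are thus asymptotically independent and centered normal. Their second moments converge as well, and $\E Y_i^2=2+b\bar\Delta_i+o(1)$. In particular, the $Y_i^2$ are uniformly integrable in the sense of \eqref{UI}. Truncation and Chebyshev's inequality give $\hat\tau_l=2+b\Delta_l+o_P(1)$, which proves the claim.

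Since $\hat\Delta_l-\Delta_l$ is bounded, also $\sqrt b\,(\hat\Delta_l-\Delta_l)\to0$ in probability. The substitution therefore changes $\tau$ by $o_P(1)$, $\mu_n$ by $o_P(\nu_n)$, and $\rho$ by a factor $1+o_P(1)$. The theorem follows from \eqref{T3}, \eqref{red} and tightness.
\end{prf}

\begin{prf}{ of Theorem \ref{th5}}
Use the same $X$ under both hypotheses. The alternative replaces each null eigenvalue $\lambda$ by $\lambda+\theta_n\lambda(1-\lambda)/(1+\theta_n\lambda)$, and $\theta_n\to0$. By \eqref{red0} and Lemmas \ref{first} and \ref{second},
\[
\sum_{k=1}^p\lambda_k(1-\lambda_k)=c_1c_2\{Nab+(a-b)\gamma t_q-y_q\}=c_1c_2Nab\{1+O_P(\omega_n^{-1/2})\}.
\]
Thus $T_1$ is shifted by $\theta_n\sqrt{\omega_n/\tau}\,\{1+o_P(1)\}$, and Theorem \ref{th1} gives the result.
\end{prf}

\end{document}
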